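# Dodgson's Rule: Tallies and Incompressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCabe-Dansted showed that the Dodgson score of one of $m$ alternatives depends on fewer than $(m-1)!\,e$ vote counts. He also showed that, for $m\ge4$, two approximations based on pairwise counts fail to converge to Dodgson's rule under the Impartial Anonymous Culture (IAC) assumption. We determine, asymptotically in $m$, how many counts are needed. A *tally* adds up a fixed integer-valued function of the votes. We show that $(e-1+o(1))(m-1)!$ tallies are necessary and sufficient to estimate one Dodgson score to within $o(n)$ under IAC, as the number $n$ of agents grows. Any rule that converges to Dodgson's rule under IAC needs at least $m!-(2+o(1))(m-1)!$ tallies, out of a possible $m!$. Other kinds of summary do no better. For every $n$, a summary of $n$ votes that determines the set of Dodgson winners, whatever votes are added later, needs a $1-O(1/m)$ fraction of the bits required to store the whole multiset of votes.

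## 1 Introduction

Many voting rules need only a few running totals. Borda's rule needs $m$ of them, and a rule based on pairwise comparisons needs about $m^2/2$. Dodgson's rule elects the alternative that can be made a Condorcet winner with the fewest swaps of neighbours, and it is not determined by the pairwise comparisons (Fishburn, 1977). The obvious way to keep enough information is to count each of the $m!$ possible votes separately.

McCabe-Dansted (2008) narrowed this gap from both sides. He noted that the score of an alternative $d$ ignores the order of the alternatives below $d$, which leaves fewer than $(m-1)!\,e$ types of vote. He used this to prove that three relaxations converge to Dodgson's rule under IAC: Dodgson Clone (DC), Dodgson Relaxed (DR), and Dodgson Relaxed and Rounded (D&). On the other side, he proved that for $m\ge4$ Tideman's rule, Dodgson Quick and the greedy algorithm of Homan and Hemaspaandra (2009) do not converge under IAC. These three use only $O(m^2)$ totals. This leaves open whether a better designed rule could converge using $m^3$ totals, or $2^m$.

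We show that for large $m$ it could not, and that very little can be saved at all. For a single score, the constant $e$ can be lowered to $e-1$, and this many tallies give the DC, DR and D& scores exactly. The constant cannot be lowered further, even if we only want an estimate to within $o(n)$ under IAC. For the winner, convergence under IAC requires all but an $O(1/m)$ fraction of the $m!$ tallies, and at least $(m-1)!$ of them for every $m\ge6$. These lower bounds allow unlimited computation on the tallies.

The same construction determines, asymptotically, the *compilation complexity* of Dodgson's rule. This is the number of bits needed to summarise part of an electorate before the remaining votes arrive. It was introduced by Chevaleyre et al. (2009) and studied further by Xia and Conitzer (2010). Pairwise rules need $O(m^2\log n)$ bits, and single transferable vote needs $O(m2^m\log n)$. We have found no earlier analysis of Dodgson's rule in this model. We show that it is within a factor $1-O(1/m)$ of the maximum possible for an anonymous rule, uniformly in $n$. Work on approximating the Dodgson score, such as that of Caragiannis et al. (2012, 2014), restricts running time or imposes axioms, and does not bound the information needed.

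Our proofs use the dual of the linear programme for the score. The number of tallies turns out to be governed by the dimension of a space spanned by indicator functions of $r!$ cones, called permutohedral plates. Results of Early (2017) show that this dimension is at least $(r-1)!$, which is too small by a factor of about $r$. We show that it is $(1-o(1))\,r!$.

Several ingredients are borrowed. The identity behind our upper bound goes back to Kac (1954); see also Spitzer (1956). That crossing a wall between plates gives a Lie bracket is known; see Liu, Norledge and Ocneanu (2019). The idea of an element that "eats" neighbouring factors is modelled on the tetrad eaters of Jordan theory (McCrimmon and Zel'manov, 1988), and our leading word argument adapts the Lyndon factorisation (Reutenauer, 1993). We prove what we need from these sources.

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge3$ alternatives and $\mathcal L$ the set of **votes**, that is, linear orders of $\mathcal A$. Votes are written from best to worst unless we say otherwise. A **voting situation** is a vector $N\in\mathbb Z_{\ge0}^{\mathcal L}$, where $N_v$ agents cast the vote $v$. It has $n=|N|=\sum_vN_v$ agents. Under IAC we draw uniformly from the voting situations with $n$ agents. Convergence always refers to $n\to\infty$ with $m$ fixed.

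Let $n_{ab}$ be the number of agents who prefer $a$ to $b$. The **deficit** of $b$ against $a$ is
$$\operatorname{def}(a,b)=n_{ab}-\lfloor n/2\rfloor .$$
Thus $\operatorname{def}(a,b)+\operatorname{def}(b,a)\le1$.

An **order** of a set $S$ is a word that uses each element of $S$ once. For a vector $z$ and a set or word $S$, we write $z(S)$ for the sum of the $z_k$ with $k$ in $S$. Let $\sigma_d(v)$ be the word that lists the alternatives above $d$ in $v$, starting with the one nearest to $d$.

Fix $d$ and a threshold $H\ge0$. In the following linear programme, $x_{vj}\ge0$ is the weight of the votes $v$ in which $d$ moves up $j$ places, for $0\le j\le|\sigma_d(v)|$.

> $\mathrm{LP}(H)$: minimise $\sum_{v,j}j\,x_{vj}$, subject to $\sum_jx_{vj}=N_v$ for each $v$, and to each $k\ne d$ remaining above $d$ in votes of total weight at most $H$.

The **DC score** $\mathrm{Sc}_C(d)$ is the value of $\mathrm{LP}(n/2)$ (Fishburn, 1977; Rothe et al., 2003). The **DR score** $\mathrm{Sc}_R(d)$ is the value of $\mathrm{LP}(\lfloor n/2\rfloor)$, and the **D& score** $\mathrm{Sc}_{\&}(d)$ is its ceiling. Requiring integer variables gives the **Dodgson score** $\mathrm{Sc}_D(d)$ (Bartholdi et al., 1989), in the version where $d$ must beat or tie every rival. The **strict Dodgson score** $\mathrm{Sc}_{D'}(d)$ requires $d$ to beat every rival. We write $\mathrm{Sc}[N](d)$ when the voting situation needs to be named.

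Each of these five scores defines a rule, whose winners are the alternatives with the least score. For even $n$ we have $\mathrm{Sc}_C=\mathrm{Sc}_R$, and for odd $n$ we have $\mathrm{Sc}_{D'}=\mathrm{Sc}_D$. McCabe-Dansted (2008, Section 2 and Theorem 3.5) proved that
$$\mathrm{Sc}_D-(m-1)!(m-1)e<\mathrm{Sc}_C\le\mathrm{Sc}_R\le\mathrm{Sc}_{\&}\le\mathrm{Sc}_D\le\mathrm{Sc}_{D'}\le\mathrm{Sc}_D+(m-1)^2.\tag{1}$$

**Definition 2.1.** A **tally** is a function $T\colon\mathcal L\to\mathbb Z$. Its value on $N$ is $T\cdot N=\sum_vT(v)N_v$. A procedure **uses $k$ tallies** if its output, or the distribution of its output, depends only on the values of $k$ tallies chosen independently of $n$. One of these is always the constant $1$, whose value is $n$.

**Note 2.2.** Irrational weights, or weights that grow with $n$, could pack a whole voting situation into one number. For encodings of that kind the right measure is the number of bits, which we treat in Section 5.1.

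We will need the quantity
$$\Sigma_m=\sum_{r=1}^{m-2}\binom{m-1}{r}\bigl(r!-(r-1)!\bigr)=\bigl(e-1-O(1/m)\bigr)(m-1)!\,.$$

## 3 Dual Dodgson Linear Programmes

For a word $\sigma=k_1\cdots k_l$, let
$$\mu_\sigma(z)=\max_{0\le j\le l}\,(z_{k_1}+\dots+z_{k_j})$$
be its largest prefix sum. A **price vector** for $d$ assigns a price $y_k\ge0$ to each $k\neq d$. Where $\sigma_d(v)=\sigma=k_1\cdots k_l$, we define
$$\phi_{d,y}(v)=\min_{0\le j\le l}\,(j+y_{k_{j+1}}+\dots+y_{k_l})=y(\sigma)-\mu_\sigma(y-\mathbf 1).\tag{2}$$
A minimising $j$ is a **best move** in $v$. We call $v$ **idle** if $j=0$ is a best move.

**Lemma 3.1.** *The value of $\mathrm{LP}(H)$ is*
$$\max_{y\ge0}\Bigl(\phi_{d,y}\cdot N-H\sum_ky_k\Bigr),$$
*and the maximum is attained at some $y$ with $\sum_ky_k\le m-1$.*

*Proof.* The formula is linear programming duality, with a multiplier $y_k$ for the constraint on $k$.

Now add a variable $\lambda\ge0$ that costs $(m-1)\lambda$ and raises every threshold to $H+\lambda$. In the dual this adds the constraint $\sum_k y_k\le m-1$, so it is enough to show that the optimum does not fall. Take a solution with $\lambda>0$. Continuing to move $d$ to the top of every vote would cost at most $(m-1)(H+\lambda)$. Do this in a fraction $\lambda/(H+\lambda)$ of each $x_{vj}$. This costs at most $(m-1)\lambda$ and restores the threshold $H$. ∎

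In particular, $\mathrm{Sc}_C[N](d)/n$ is a continuous function of $N/n$.

**Theorem 3.2.** *The DC, DR and D& scores of $d$ can be computed using at most $\Sigma_m+2^{m-1}+m$ tallies.*

*Proof.* We spend $m$ tallies on $n$ and the numbers $n_{kd}$. By Lemma 3.1 and (2), it remains to determine the function $\sum_vN_v\,\mu_{\sigma_d(v)}(z)$ on the half-space $\sum_kz_k\le0$.

For a nonempty word $\sigma$, let $\sigma^-$ be $\sigma$ without its last letter, and put $\Delta_\sigma=\mu_\sigma-\mu_{\sigma^-}$. Each $\mu_\sigma$ is a sum of such differences. If $z(\sigma)\le0$ then $\Delta_\sigma(z)=0$, since the whole word is no better than the empty prefix. So on our half-space $\Delta_\sigma=0$ whenever $|\sigma|=m-1$.

Next let $\mathcal C$ consist of the cyclic rotations of one order of a set $S$. We claim that
$$\sum_{\sigma\in\mathcal C}\Delta_\sigma(z)=\max(0,z(S)).\tag{3}$$
We have just seen this for $z(S)\le0$. If $z(S)>0$, then $\mu_{k_1\cdots k_r}=z_{k_1}+\mu_{k_2\cdots k_r}$ for each word in $\mathcal C$. Deleting the first letter of each word in $\mathcal C$ gives the same set of words as deleting the last, so summing gives (3).

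Hence one $\Delta_\sigma$ from each rotation class can be expressed through the others and $\max(0,z(S))$. A set of size $r$ has $(r-1)!$ rotation classes. Thus every $\mu_{\sigma_d(v)}$ is an integer combination of at most $\Sigma_m+2^{m-1}$ fixed functions. The coefficients are the remaining tallies. ∎

**Example 3.3.** Suppose six agents have the words $abc,\ bca,\ cab,\ ac,\ cb,\ ba$ above $d$. By (3) we may replace them by six agents with the words $acb,\ cba,\ bac,\ ab,\ bc,\ ca$. The DC, DR and D& scores of $d$ are unchanged, whatever the other votes are.

For the lower bounds we need many price vectors that are optimal in some election.

**Definition 3.4.** Let $S$ be a nonempty proper subset of $\mathcal A\setminus\{d\}$. A price vector is **admissible** with support $S$ if it is zero outside $S$, and $y_k=1+z_k$ on $S$, where
$$\sum_{k\in S}|z_k|<1\qquad\text{and}\qquad0<\max_{k\in S}z_k\le\sum_{k\in S:\,z_k<0}|z_k|.$$
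A voting situation is **balanced** for $y$ if we can make a best move in every vote so that each $k\in S$ remains above $d$ in exactly $\lfloor n/2\rfloor$ votes, and every other alternative in at most that many.

**Lemma 3.5.** *Let $y$ be admissible. Any voting situation can be extended, by adding votes, to a balanced one in which $n$ has a prescribed parity. In a balanced situation $N$, the DR, D& and Dodgson scores of $d$ all equal the number of swaps in the best moves that balance it. This number is $\phi_{d,y}\cdot N-\lfloor n/2\rfloor\sum_ky_k$.*

*Proof.* In a balanced situation the best moves form an integer solution of $\mathrm{LP}(\lfloor n/2\rfloor)$. Summing (2) over the agents shows that its cost is the stated number. By Lemma 3.1 it is optimal.

For the first claim, make a best move in each given vote, and let $C_k$ count the votes in which $k$ remains above $d$. Fix $f\notin S\cup\{d\}$. Votes with the following words $\sigma_d(v)$ are idle, because every prefix sum of $y-\mathbf 1$ is at most zero:

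1. the empty word;
2. the letter $f$ followed by any subset of $S$;
3. all $k\in S$ with $z_k<0$, followed by at most one further element of $S$.

We add such votes and make no move in them. First add votes of the third kind until $\min_{k\in S}C_k$ is at least every $C_k$ with $k\notin S$. Then add $\max_SC_k-\min_SC_k$ votes of the second kind, chosen to bring every $C_k$ with $k\in S$ up to $C=\max_SC_k$. We still have $C_k\le C$ outside $S$, including for $k=f$.

Finally, a vote of the first kind raises $n-2C$ by one. A vote of the second kind that uses all of $S$ lowers it by one. So we can make $n-2C$ equal to either $0$ or $1$. ∎

**Definition 3.6.** Let $W_d\subseteq\mathbb R^{\mathcal L}$ be the span of the functions $\phi_{d,y}$ with $y$ admissible. Let $W$ be the span of the $\phi_{d,y}$ over all $d$ and all admissible $y$ whose support has size $m-2$.

Section 5 will show that tallies for the score must span $W_d$, and that tallies for the winner must span $W$. We first bound the dimensions of these spaces.

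## 4 Counting Independent Tallies

### 4.1 Plates

We multiply formal linear combinations of words by concatenation, and write $[a,b]=ab-ba$. The linear map $\rho$ moves the first letter of each word to its end. On the span of the orders of an $r$-element set, each of $1-\rho$ and $1+\rho$ has a kernel of dimension at most $(r-1)!$. Indeed, an element of either kernel is determined by one coefficient from each rotation class.

**Definition 4.1.** Let $|S|=r\ge1$. A vector $z\in\mathbb R^S$ is **generic** if $S$ is the only nonempty subset with sum zero. For generic $z$, let $\pi_z$ be the sum of those orders of $S$ in which every nonempty proper prefix has negative sum. Let $P_S$ be the span of all the $\pi_z$, and let $p_r=\dim P_S$. Let $P'_S$ be the span of those $\pi_z$ for which $z$ has at least two positive entries.

If $z_k$ is the only positive entry, then $\pi_z$ is the sum of the orders ending in $k$. Hence
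$$\dim P'_S\ge p_r-r.\tag{4}$$
For $\pi\in P_S$, let $F_{d,\pi}(v)$ be the coefficient in $\pi$ of the word formed by the first $r$ letters of $\sigma_d(v)$. It is zero if $\sigma_d(v)$ does not begin with an order of $S$.

**Lemma 4.2.** *Let $S$ be a nonempty proper subset of $\mathcal A\setminus\{d\}$ and let $\pi\in P'_S$. Then $F_{d,\pi}$ is a linear combination of functions $\phi_{d,y}$, with $y$ admissible and supported on $S$.*

*Proof.* We may take $\pi=\pi_z$, where $z$ has at least two positive entries and is scaled so that $\sum|z_k|<1$. Obtain $z^\pm$ by adding $\pm\epsilon$ to one fixed entry. For small $\epsilon>0$, the vectors $z$ and $z^\pm$ define admissible prices $y$ and $y^\pm$.

Consider the prefix sums of $y-\mathbf 1$ along $\sigma_d(v)$. A prefix containing a letter outside $S$ has negative sum, so it is not maximal. Among the other prefixes, the only possible tie is between the empty word and an order of all of $S$. This tie occurs at the maximum exactly when $F_{d,\pi_z}(v)=1$. In that case the maxima for $y^+$, $y$ and $y^-$ are $\epsilon$, $0$ and $0$. Otherwise $\phi_{d,y}(v)$ is affine near $y$. Therefore
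$$2\phi_{d,y}-\phi_{d,y^+}-\phi_{d,y^-}=\epsilon F_{d,\pi_z}.\qquad∎$$

**Lemma 4.3.** *If $|S|\le2$, then $P_S$ contains every order of $S$. If $S$ is the disjoint union of nonempty sets $S'$ and $S''$, then $[P_{S'},P_{S''}]\subseteq P_S$.*

*Proof.* The first claim is immediate. For the second, take generic $z'$ on $S'$ and $z''$ on $S''$. Scale $z''$ down until the only nonempty subsets on which $(z',z'')$ sums to zero are $S'$, $S''$ and $S$. Perturb this vector to generic vectors $z^\pm$ with $z^\pm(S')=\pm\epsilon$, keeping the sign of every nonzero subset sum.

The sums $\pi_{z^-}$ and $\pi_{z^+}$ agree on every order that begins neither with an order of $S'$ nor with an order of $S''$. The remaining orders contribute $\pi_{z'}\pi_{z''}$ to $\pi_{z^-}$ and $\pi_{z''}\pi_{z'}$ to $\pi_{z^+}$. Hence $\pi_{z^-}-\pi_{z^+}=[\pi_{z'},\pi_{z''}]$. ∎

### 4.2 Brackets of short words

We now show that iterated brackets of words of length at most two span almost everything. We work in the free associative real algebra, with unit, on a countably infinite ordered alphabet. Words may now repeat letters. A product or bracket of subspaces means the span of the products or brackets of their elements.

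Let $V$ be the span of the letters. Let $L$ be the Lie algebra generated by $V$, and $\mathfrak g$ the Lie algebra generated by $V+V^2$. Put
$$\mathfrak h=\mathbb R+V+[V,\mathfrak g],\qquad X=\{f\in\mathfrak h^2:[V,f]\subseteq\mathfrak g\},\qquad E=\{\xi:\xi\,\mathfrak h^3\subseteq X\}.$$
Note that $L\subseteq\mathfrak h$ and $1\in\mathfrak h$. An element of $E$ reduces three factors from $\mathfrak h$ to two. We will construct one nonzero element of $E$, and then show that almost every long order contains enough copies of its leading word for all other factors to be absorbed.

Fix $x\in V$ and let $D$ be the derivation $Da=[x,a]$. For $R\ge1$ put
$$\mathfrak d_R=D^R\mathfrak g,\qquad\mathfrak e_R=\mathfrak d_R+\mathfrak d_R^2,\qquad\mathfrak d=\mathfrak d_1 .$$
The spaces $\mathfrak d_R$ decrease with $R$, and $\mathfrak d\subseteq\mathfrak g\cap\mathfrak h$.

**Lemma 4.4.** *For all $R\ge1$:*

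- (a) $x\,\mathfrak d_{R+1}\subseteq\mathfrak d_R$;
- (b) $D(\mathfrak d^2)\subseteq\mathfrak g$;
- (c) $[\mathfrak g,\mathfrak d_{3R}]\subseteq\mathfrak e_R$;
- (d) $\mathfrak d_{3R+4}V\subseteq\mathfrak e_R$;
- (e) $\mathfrak d_{9R+13}\,\mathfrak h\subseteq(\mathbb R+\mathfrak d+\mathfrak d^2)\,\mathfrak d_R$.

*Proof.* For $g\in\mathfrak g$ we have
$$2x(Dg)=[x^2,g]+D^2g,\qquad2(Dg)x=[x^2,g]-D^2g.$$
So $x\mathfrak d$ and $\mathfrak dx$ lie in $\mathfrak g$. Part (a) follows, because multiplication by $x$ commutes with $D$. Part (b) follows from the identity $D(aa')=[xa,a']-[a,a'x]$.

For (c), fix $g,g'\in\mathfrak g$ and let the monomial $s^it^j$ stand for $[D^ig,D^jg']$. Multiplication by $s+t$ then corresponds to applying $D$. By the binomial theorem, $t^{3R}=t^R((s+t)-s)^{2R}$ is a multiple of $(s+t)^R$ plus a multiple of $s^Rt^R$. These stand for elements of $\mathfrak d_R$ and $\mathfrak d_R^2$ respectively.

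For (d), let $a\in\mathfrak d_{3R+3}$ and $u\in V$. Then $(Da)u=[xu,a]-x[u,a]$. Both brackets lie in $\mathfrak e_{R+1}$ by (c), and (a) finishes the proof.

For (e), multiplication by $\mathbb R$ is trivial and multiplication by $V$ is covered by (d). So let $h=[u,g]$ with $u\in V$ and $g\in\mathfrak g$, and let $a\in\mathfrak d_{9R+12}$. The element $g'=[xu,g]=xh+(Dg)u$ lies in $\mathfrak g$. Expanding $[g',a]$ gives
$$(Da)h=[g',a]-x[h,a]-(Dg)[u,a]-[Dg,a]u.$$
By (c), all four brackets lie in $\mathfrak e_{3R+4}$. Applying (a) to the second term and (d) to the fourth shows that every term lies in $\mathfrak e_R+\mathfrak d\,\mathfrak e_R$. ∎

**Lemma 4.5.** *If the vertices of a convex polygon are coloured with at least three distinct colours, then it has a triangulation in which every diagonal joins vertices of different colours.*

*Proof.* If some colour occurs only once, draw all the diagonals from that vertex. Otherwise, choose a vertex whose two neighbours differ in colour. One exists, or there would be at most two colours. Join those neighbours and remove the vertex. Every colour survives, so induction applies. ∎

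**Lemma 4.6.** *For every $k$ there is an integer $Q\geq1$, independent of $x$, with the following property. If $a\in\mathfrak d$ and $\beta=D^Q\bigl((D^Qa)^2\bigr)$, then $\mathfrak d^i\beta\,\mathfrak d^j\subseteq\mathfrak d^2$ for all $0\le i,j\le k$.*

*Proof.* Let $l=i+j+2$ and take $a_1,\dots,a_l\in\mathfrak d$. We evaluate polynomials in commuting variables $s_1,\dots,s_l$ by the linear map
$$s_1^{e_1}\cdots s_l^{e_l}\longmapsto(D^{e_1}a_1)\cdots(D^{e_l}a_l).$$
For $0\le u<w\le l$ put $s_{uw}=s_{u+1}+\dots+s_w$. Multiplication by $s_{uw}$ applies $D$ to the product of factors $u+1,\dots,w$. For a triangulation $\mathcal T$ of the polygon with vertices $0,\dots,l$, let $q_{\mathcal T}$ be the product of $s_{uw}^2$ over its diagonals $uw$.

We claim that every multiple of $q_{\mathcal T}$ evaluates to an element of $\mathfrak d^2$, and argue by induction on $l\ge2$. Let the triangle on the side $0l$ have third vertex $w$. A monomial times $q_{\mathcal T}$ is a polynomial in $s_1,\dots,s_w$ times a polynomial in $s_{w+1},\dots,s_l$. If $w=1$, the first factor evaluates into $\mathfrak d$. If $w\ge2$, it is a multiple of $s_{0w}^2q_{\mathcal T'}$, where $\mathcal T'$ is the induced triangulation on $0,\dots,w$. By induction and Lemma 4.4(b), it evaluates into $D^2(\mathfrak d^2)\subseteq\mathfrak d$. The second factor is treated in the same way, which proves the claim.

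Now put $\theta=s_{i+1}s_{i+2}(s_{i+1}+s_{i+2})$, and take a point of $\mathbb C^l$ at which $\theta\ne0$. Give vertex $w$ the colour $s_1+\dots+s_w$. Vertices $i$, $i+1$ and $i+2$ receive three different colours. By Lemma 4.5, some $q_{\mathcal T}$ is nonzero at this point.

So $\theta$ vanishes at every common zero of the $q_{\mathcal T}$. By Hilbert's Nullstellensatz, all sufficiently high powers of $\theta$ lie in the ideal they generate. Taking real parts shows that this also holds over $\mathbb R$. Choose $Q$ large enough for all $i,j\le k$. When $a_{i+1}=a_{i+2}=a$, the polynomial $\theta^Q$ evaluates to $a_1\cdots a_i\,\beta\,a_{i+3}\cdots a_l$. ∎

**Lemma 4.7.** *There is a nonzero multilinear noncommutative polynomial $\xi$, of some degree $q$, such that $\xi(u_1,\dots,u_q)\in E$ for all $u_1,\dots,u_q\in V$.*

*Proof.* Five applications of Lemma 4.4(e) give an absolute constant $R$ with
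$$\mathfrak d_R\,\mathfrak h^5\subseteq\mathfrak d+\mathfrak d^2+\dots+\mathfrak d^{11}.$$
Reversing all words preserves $\mathfrak g$, $\mathfrak h$ and each $\mathfrak d_R$, so the same inclusion holds for $\mathfrak h^5\mathfrak d_R$.

Fix $x'\in V$. Put $a=D^Rx'$, let $\beta$ be given by Lemma 4.6 with $k=11$, and set $b_x=a\beta a$. Then $\mathfrak h^5b_x\mathfrak h^5\subseteq\mathfrak d^2$. By Lemma 4.4(b), for every $x\in V$,
$$\mathfrak h^5b_x\mathfrak h^5\subseteq\mathfrak h^2\qquad\text{and}\qquad[x,\mathfrak h^5b_x\mathfrak h^5]\subseteq\mathfrak g.\tag{5}$$
In particular $b_x\in\mathfrak h^2$. For $u\in V$, the element $b_{x+tu}$ is a polynomial in the real number $t$, with all its values in $\mathfrak h^2$. So its linear coefficient $\dot b$ also lies in $\mathfrak h^2$.

Let $G\in\mathfrak h^3$. By (5) we have $b_x^2G\in\mathfrak h^2$, and $[x+tu,\,b_{x+tu}^2G]\in\mathfrak g$ for every $t$. Taking the coefficient of $t$ gives
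$$[u,b_x^2G]+[x,\dot b\,b_xG]+[x,b_x\dot b\,G]\in\mathfrak g.$$
The last two terms lie in $\mathfrak g$ by (5), and hence so does the first. Thus $b_x^2\in E$ for all $x,x'\in V$.

If $x$ and $x'$ are distinct letters, then $b_x^2\ne0$. This is because the free algebra has no zero divisors, and only polynomials in $x$ commute with $x$. Also, $b_x^2$ is homogeneous in each of $x$ and $x'$. Its full polarisation is therefore a nonzero multilinear polynomial whose values on $V$ are linear combinations of values of $b_x^2$. We take this as $\xi$. ∎

**Lemma 4.8.** *We have $[L,E]\subseteq E$. A product, in any order, of $i\ge1$ elements of $E$ and at most $i$ elements of $L$ lies in $X$.*

*Proof.* Let $u\in V$. Bracketing with $u$ preserves $\mathfrak h$, and hence its powers. It also preserves $X$, since $[u,X]\subseteq\mathfrak h^2\cap\mathfrak g\subseteq X$. The identity $[u,\xi]G=[u,\xi G]-\xi[u,G]$ now shows that it preserves $E$. The Jacobi identity extends this from $V$ to $L$.

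For the second claim we use induction on the number of factors from $L$. Exchanging adjacent factors $\ell\in L$ and $\xi\in E$ changes the product by one in which they are replaced by $[\ell,\xi]\in E$. That product lies in $X$ by induction. So it is enough to consider $\xi_1\ell_1\cdots\xi_i\ell_i$, with each $\ell_j\in L\cup\{1\}$. Since $\xi_j\ell_j\,\mathfrak h^2\subseteq X\subseteq\mathfrak h^2$, the result follows by working from right to left. ∎

**Theorem 4.9.** *There is an absolute constant $0<\gamma<1$ such that*
$$p_r\ge r!-(r-1)!-O(\gamma^r\,r!).$$
*Also $p_r\ge2(r-1)!$ for every $r\ge2$.*

*Proof.* Let $S$ be a set of $r$ letters. Write $\mathfrak g_S$ and $X_S$ for the intersections of $\mathfrak g$ and $X$ with the span of the orders of $S$. The space $\mathfrak g_S$ is spanned by iterated brackets of words of length at most two that together use each letter of $S$ once. So $\mathfrak g_S\subseteq P_S$ by Lemma 4.3.

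The **leading word** of a nonzero combination of orders is the lexicographically least order that occurs in it. Elements with distinct leading words are linearly independent. Suppose $f_1,\dots,f_j$ are combinations of orders of disjoint sets, with leading words $w_1,\dots,w_j$. Then $f_1\cdots f_j$ has leading word $w_1\cdots w_j$. The same is true of
$$[\cdots[[f_1,f_2],f_3],\dots,f_j]\tag{6}$$
if $w_1$ has a smaller first letter than every other $w_i$. Indeed, all other terms in the expansion of (6) begin with some $f_i$ where $i>1$.

Consider an order of $S$ that begins with the smallest letter. Cutting it into single letters and using (6) shows that it is a leading word of $\mathfrak g_S$. If instead it begins with the second smallest letter, we do the same, but keep the smallest letter attached to its predecessor. This proves $p_r\ge2(r-1)!$.

For the main bound, let $\xi$ and $q$ be as in Lemma 4.7. Substitute $q$ distinct letters into $\xi$ in increasing order. The relative order of the letters in the leading word is a fixed pattern. Thus every word of $q$ distinct letters with this pattern is the leading word of an element of $E$.

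Choose an order $w$ of $S$ uniformly at random. Divide it into $\lfloor r/q\rfloor$ blocks of length $q$ and a remainder, and *mark* the blocks that have this pattern. Cut $w$ into *pieces*: each marked block is a piece, and every other letter is a piece. Call a piece a *record* if its first letter is smaller than the first letter of every earlier piece.

Put $\delta=1/(4q\cdot q!)$. The blocks are marked independently, each with probability $1/q!$. By Hoeffding's inequality, at least $2\delta r$ are marked, except with probability exponentially small in $r$.

Also, some block that starts in the first $\delta r$ positions begins with one of the $\lfloor\delta r\rfloor$ smallest letters. For large $r$ this fails with probability at most $(1-\delta/2)^{\delta r/(2q)}$. The start of such a block is the start of a piece. There are at most $\delta r$ records up to that piece, and fewer than $\delta r$ after it. So, for some absolute $\gamma<1$, all but an $O(\gamma^r)$ fraction of the orders have at least as many marked blocks as records.

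Take such an order $w$. Represent each single letter by itself, and each marked block by an element of $E$ with that leading word. Split the sequence of pieces just before each record, form the bracket (6) of each segment, and multiply these brackets together. The result has leading word $w$.

A segment with no marked block gives an element of $L$. A segment with $j\ge1$ marked blocks gives an element of $E^j$, because $[L,E]\subseteq E$. There are no more segments than marked blocks, so Lemma 4.8 places the product in $X$. Hence
$$\dim X_S\ge(1-O(\gamma^r))\,r!.$$

Finally, the direct sum $\bigoplus_{k\in S}k\,X_{S\setminus\{k\}}$ has dimension at least $(1-O(\gamma^r))\,r!$. The map $1-\rho$ sends it into $\mathfrak g_S$, since $(1-\rho)(kf)=[k,f]$. This loses at most $(r-1)!$ dimensions. ∎

### 4.3 The spaces $W_d$ and $W$

**Theorem 4.10.** *With $\gamma$ as above,*
$$\dim W_d\ge(1-O(\gamma^m))\,\Sigma_m\qquad\text{and}\qquad\dim W\ge m!-(2+o(1))(m-1)!.$$
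*Also $\dim W\ge(m-1)!$ for every $m\ge6$.*

*Proof.* By Lemma 4.2, the map $(\pi_S)\mapsto\sum_SF_{d,\pi_S}$ sends $\bigoplus_SP'_S$ into $W_d$. Here $S$ ranges over the nonempty proper subsets of $\mathcal A\setminus\{d\}$.

This map is injective. Take a smallest $S$ with $\pi_S\ne0$, and a vote $v$ such that $\sigma_d(v)$ is an order occurring in $\pi_S$. Then $F_{d,\pi_S}(v)\ne0$, while every other term vanishes at $v$. So by (4),
$$\dim W_d\ge\sum_{r=1}^{m-2}\binom{m-1}{r}(p_r-r).$$
The first bound now follows from Theorem 4.9, because
$$\sum_r\binom{m-1}{r}\gamma^rr!\le e^{1/\gamma}\gamma^{m-1}(m-1)!\qquad\text{and}\qquad\sum_r\binom{m-1}{r}r\le m2^m.$$

For $W$, write votes from worst to best, and identify a function on votes with a formal sum of votes. Let $S=\mathcal A\setminus\{d,f\}$. If $S$ occupies the places immediately above $d$, then $f$ is ranked either last or first. Thus
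$$F_{d,\pi}=fd\pi+d\pi f=(1+\rho)(fd\pi).$$
So $W$ contains the image of $\bigoplus_{f\ne d}fd\,P'_{\mathcal A\setminus\{d,f\}}$ under $1+\rho$, and
$$\dim W\ge m(m-1)\bigl(p_{m-2}-(m-2)\bigr)-(m-1)!.$$
The first bound of Theorem 4.9 gives the asymptotic claim. The second gives $\dim W\ge(m-1)!$ whenever $4(m-3)!\ge m(m-2)$, which holds for $m\ge6$. ∎

## 5 Non-convergence of Tally Based Rules

Given a list of tallies, call $c\in\mathbb Z^{\mathcal L}$ **invisible** if $T\cdot c=0$ for every $T$ in the list. The entries of an invisible vector sum to zero. As tallies are integer vectors, their real span consists exactly of the vectors orthogonal to every invisible $c$.

**Lemma 5.1.** *Let $c$ be invisible, and suppose that $N$ and $N+c$ are voting situations with all entries positive. For every $\epsilon>0$ there is $p>0$ such that, for all large $n$, a proportion at least $p$ of the voting situations $U$ with $n$ agents can be mapped injectively to voting situations $U'$ with the same tally values, so that*
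$$\left|\frac{\mathrm{Sc}[U](a)}{n}-\frac{\mathrm{Sc}_C[N](a)}{|N|}\right|<\epsilon,\qquad\left|\frac{\mathrm{Sc}[U'](a)}{n}-\frac{\mathrm{Sc}_C[N+c](a)}{|N|}\right|<\epsilon$$
*for every alternative $a$ and each of the five scores.*

*Proof.* Take those $U$ for which $U/n$ lies in a small fixed ball around $N/|N|$. Their proportion tends to the relative volume of this ball in the simplex, which is positive. Put $U'=U+\lfloor n/|N|\rfloor\,c$. For large $n$, the vector $U'/n$ is close to $(N+c)/|N|$, so its entries are positive. The inequalities follow from (1) and the continuity of the normalised DC score. ∎

Each voting situation belongs to at most two of these pairs. So a procedure that fails on at least one member of each pair fails under IAC with probability at least $p/2$. This also covers randomised procedures, since the output has the same distribution on $U$ and $U'$.

**Theorem 5.2.** *Let $\tau(m)$ be the least number of tallies used by an estimate $\hat s$ for which $(\hat s-\mathrm{Sc}_D(d))/n\to0$ in probability under IAC. Then*
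$$(1-O(\gamma^m))\,\Sigma_m\le\tau(m)\le\Sigma_m+2^{m-1}+m.$$
*In particular, $\tau(m)=(e-1+o(1))(m-1)!$. The same bounds hold for the number of tallies needed to compute the DC, DR or D& score of $d$ exactly.*

*Proof.* The upper bounds follow from Theorem 3.2 and (1).

Suppose we have fewer than $\dim W_d$ tallies. Then there are an invisible $c$ and an admissible $y$ with $\eta=\phi_{d,y}\cdot c>0$. By Lemma 3.5, there is a balanced $N$ with an even number of agents and $N_v>|c_v|$ for all $v$. Lemmas 3.1 and 3.5 give
$$\mathrm{Sc}_C[N+c](d)\ge\mathrm{Sc}_C[N](d)+\eta.$$
Apply Lemma 5.1 with $\epsilon=\eta/(4|N|)$. In each pair, the two scores of $d$ differ by more than $2\epsilon n$. So any estimate is wrong by more than $\epsilon n$ with probability bounded away from zero. This holds for each of the five scores, and Theorem 4.10 completes the proof. ∎

For winners, we must turn a change in one score into a change in the outcome. We cannot add a new alternative to serve as a rival, since that would cost a factor of $m$ in the bound.

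**Lemma 5.3.** *Let $m\ge5$. Suppose $c\in\mathbb Z^{\mathcal L}$ has entries summing to zero and is not orthogonal to $W$. After replacing $c$ by $-c$ if necessary, there are distinct alternatives $d,b$ and a number $\eta>0$ with the following property.*

*Let $\lambda\ge0$ and $t\ge1$ be integers, and let $U$ and $U+tc$ be voting situations. Then we can add votes to $U$ to obtain $N$, with $|N|$ of a prescribed parity, such that for each of the DR, D& and Dodgson scores:*

1. $\mathrm{Sc}[N](k)\ge\mathrm{Sc}[N](d)+\lambda$ *for all* $k\ne d$;
2. $\mathrm{Sc}[N+tc](d)\ge\mathrm{Sc}[N+tc](b)+t\eta-\lambda$.

*Proof.* Each of these scores of an alternative $k$ is at least every deficit $\operatorname{def}(a,k)$. Equality holds if this is the only positive deficit of $k$ and at least that many agents rank $a$ immediately above $k$.

We adjust deficits by the method of McGarvey (1953). Let $\tau$ be an order of the alternatives other than $a$ and $k$, and let $\bar\tau$ be its reverse. Adding the votes $ak\tau$ and $\bar\tau ak$ raises $\operatorname{def}(a,k)$ by one, lowers $\operatorname{def}(k,a)$ by one, and changes no other deficit. Note that every vote we add to $U$ is also present in $N+tc$.

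Let $c_{ak}=-c_{ka}$ be the change in $n_{ak}$ caused by adding $c$.

*Case 1: some $c_{ak}$ is nonzero.* There are distinct $a,d,b$ with $c_{ad}\ne c_{db}$. Otherwise any four distinct alternatives would satisfy $c_{ad}=c_{db}=c_{bk}$ and $c_{ad}=c_{dk}=c_{kb}$, which forces $c_{ad}=0$. Choose the sign of $c$ so that $\eta=c_{ad}-c_{db}>0$.

Take an integer $K>t\max|c_{kk'}|$. Add one vote if the parity requires it, and then arrange that
$$\operatorname{def}(a,d)=K,\qquad\operatorname{def}(d,b)=\operatorname{def}(b,a)=\operatorname{def}(k,k')=K+\lambda$$
for all $k\in\{a,b,d\}$ and $k'\notin\{a,b,d\}$. Finally add $2K+\lambda$ copies of every vote, which changes no deficit.

In $N$, the score of $d$ is $K$ and every other score is at least $K+\lambda$. In $N+tc$, each of $d$ and $b$ still has only one positive deficit. Their scores are $K+tc_{ad}$ and $K+\lambda+tc_{db}$, as required.

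*Case 2: every $c_{ak}$ is zero.* Choose $d$, an admissible $y$ with support $S=\mathcal A\setminus\{d,f\}$, and the sign of $c$, so that $\eta=\phi_{d,y}\cdot c>0$. Choose $b\in S$ with $y_b>1$.

Add a vote that ranks $b$ first and $d$ second. Then use Lemma 3.5 to reach a balanced situation of the prescribed parity, and let $s$ be the score of $d$. The only best move in the added vote passes $b$. So $s\ge1$ and $\operatorname{def}(b,d)\ge1$, and hence $\operatorname{def}(d,b)\le0$.

From now on we add votes only in pairs $d\tau f$ and $\tau'fd$, where $\tau$ and $\tau'$ are orders of $S$. Both votes are idle, and each rival of $d$ is above $d$ in exactly one of them. Thus the situation stays balanced, the score of $d$ stays $s$, and no deficit involving $d$ changes. Each pair raises $\operatorname{def}(b,f)$ by one.

As $|S|\ge3$, we can choose distinct $a,a'\in S\setminus\{b\}$. Applying McGarvey's method to $\tau$ and $\tau'$, arrange that
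$$\operatorname{def}(a,b)=\operatorname{def}(a',a)=\operatorname{def}(b,k)=s+\lambda\qquad\text{for all }k\in S\setminus\{a,b\}.$$
Next add one pair with $\tau=\tau'$ for every order of $S$, which changes no deficit within $S$. Repeat this until $\operatorname{def}(b,f)\ge s+\lambda$ and at least $s+\lambda$ of the added votes rank $a$ immediately above $b$. Call the result $N$.

Every alternative other than $d$ has a deficit of at least $s+\lambda$, which proves the first claim. The deficits in $N+tc$ are the same as in $N$. The only positive deficit of $b$ is $\operatorname{def}(a,b)$, so its score is $s+\lambda$. By Lemmas 3.1 and 3.5, the score of $d$ in $N+tc$ is at least $s+t\eta$. ∎

**Theorem 5.4.** *Let $m\ge5$, and consider any rule that selects an alternative using fewer than $\dim W$ tallies. Under IAC, the probability that it fails to select a Dodgson winner is bounded away from zero as $n\to\infty$. Thus convergence requires at least*
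$$m!-(2+o(1))(m-1)!$$
*tallies, and at least $(m-1)!$ tallies for every $m\ge6$. The same holds for convergence to the strict Dodgson, DC, DR and D& rules.*

*Proof.* Some invisible $c$ is not orthogonal to $W$. Apply Lemma 5.3 with $\lambda=1$, $t>1/\eta$, even parity, and any $U$ satisfying $U_v>t|c_v|$ for all $v$. As the parity is even, the lemma applies to the DC score. So $d$ is the unique DC winner in $N$, while $b$ has a strictly smaller DC score than $d$ in $N+tc$.

Apply Lemma 5.1 to $tc$, with $\epsilon$ small. Under each of the five rules, $d$ is the unique winner in the first member of every pair, and is not a winner in the second. No single output is correct for both. The numerical bounds come from Theorem 4.10. ∎

**Corollary 5.5.** *For all sufficiently large $m$, no rule converges to Dodgson's rule under IAC if it sees only the voting situations induced on the subsets of $m-2$ alternatives.*

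*Proof.* Such a rule uses at most $1+\binom m2(m-2)!=1+m!/2$ tallies. ∎

### 5.1 Arbitrary summaries

**Definition 5.6.** The **compilation complexity** $\kappa(m,n)$ of a rule is the least number of bits in a fixed-length summary of $n$ votes with the following property: given the summary and any further votes, of any number, we can determine the set of winners of the combined election.

Storing the voting situation gives $\kappa(m,n)\le\bigl\lceil\log_2\binom{n+m!-1}{n}\bigr\rceil$ for every anonymous rule.

**Theorem 5.7.** *For each of the five rules, all $m\ge5$ and all $n\ge1$,*
$$\kappa(m,n)\ge\log_2\binom{n+\dim W-1}{n}.$$
*Consequently, as $m\to\infty$ and uniformly in $n$,*
$$\kappa(m,n)\ge\left(1-\frac{2+o(1)}{m}\right)\log_2\binom{n+m!-1}{n}.$$

*Proof.* Let $h=\dim W$. Choose $h$ votes such that evaluation at these votes gives $h$ linearly independent functionals on $W$. There are $\binom{n+h-1}{n}$ voting situations in which $n$ agents use only these votes.

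If $U$ and $U'$ are two of them, then $c=U'-U$ is not orthogonal to $W$. Apply Lemma 5.3 with $\lambda=0$ and $t=1$, exchanging $U$ and $U'$ if necessary. We use even parity for DC and odd parity for the strict Dodgson rule. The lemma supplies further votes that make $d$ a winner when added to $U$, but not when added to $U'$. Hence $U$ and $U'$ need different summaries, which proves the first bound.

The function $x\mapsto\log_2\binom{n+x}{n}=\sum_{i=1}^n\log_2(1+x/i)$ is concave and vanishes at $0$. Its value at $h-1$ is therefore at least $(h-1)/(m!-1)$ times its value at $m!-1$. Theorem 4.10 gives the second bound. ∎

## 6 Conclusion

The $(m-1)!\,e$ vote types used by McCabe-Dansted (2008) are optimal up to a constant factor. For the DC, DR and D& scores the best constant is $e-1$. The saving comes from votes that rank $d$ last, together with the rotation identity (3). Further linear relations can save only an exponentially small fraction of the remaining tallies.

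The failure of Tideman's rule and Dodgson Quick under IAC cannot be repaired by keeping a moderate number of extra totals. The least number of tallies $\tau_{\mathrm{win}}(m)$ that allows convergence to Dodgson's rule satisfies
$$m!-(2+o(1))(m-1)!\le\tau_{\mathrm{win}}(m)\le m!.$$
Replacing Dodgson's rule by DC, DR or D& makes the winners computable in polynomial time, but the same lower bounds apply. A precinct whose report must determine the winners, whatever the other precincts contain, needs almost as many bits as it would to send its whole voting situation.

Our bounds leave some questions open. The constant $\gamma$ in our proof is extremely close to $1$, so for practical values of $m$ the useful bound is the explicit one, $(m-1)!$. We have shown that the probability of error under IAC stays away from zero, but it may be very small. Finally, the number of tallies needed for the exact integer Dodgson score of one alternative lies between $(e-1-o(1))(m-1)!$ and $(m-1)!\,e$, and we have not determined where.
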